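# Forgetting Rates and the Spiral-Down Effect: A Sharp Factor of Two for Continuous Demand

Claude

*Autonomous unpublished manuscript*

A revenue manager who ignores the effect of protection levels on recorded demand may drift toward a self-confirming decision. We ask whether this process settles when the forecast is a weighted empirical distribution with deterministic weights. We assume that, between zero and capacity, the demand distribution function is strictly increasing and is jointly continuous in its argument and the protection level. If the forgetting rates of the observations differ by a factor of at most two, and the effective sample size grows faster than logarithmically, then the protection levels approach the set of fixed points almost surely, however strong the feedback. The factor two cannot be increased. For every larger factor there are weights and a demand model with a unique fixed point for which, with positive probability, the protection levels sweep between zero and capacity forever. A growing moving window can do the same, but not if demand is stochastically increasing in the protection level and satisfies Lipschitz and density bounds. For exponential smoothing with constant $a$, the expected long-run fraction of flights away from the fixed points is exponentially small in $1/a$.

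*Subject classifications:* Revenue management: protection levels. Forecasting: discounted data. Probability: processes with feedback.

## 1. Introduction

An airline that uses the Littlewood rule protects a number of seats equal to a quantile of its forecast of high-fare demand. When customers buy the cheapest available ticket, recorded high-fare demand depends on how many seats were protected. Each decision then changes the data behind later decisions, and protection levels and revenues can decline together. Cooper, Homem-de-Mello, and Kleywegt (2006) developed a mathematical model of this spiral-down effect.

Their general results, Propositions 15 and 16, are conditional. For a forecasting method that is consistent in a suitable sense, and demand that depends continuously on the decision, they show that a limit of the protection levels must be a fixed point of a quantile map. Convergence itself is proved for particular methods and demand models. Their Section 8.2 asks for general conditions on the demand model and the forecast that decide the long-run behavior. It also asks for a theory that covers methods such as exponential smoothing.

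We address both questions for weighted empirical forecasts, assuming that the demand distribution functions are jointly continuous and strictly increasing on the range of protection levels. The relevant feature of a forecast turns out to be how unevenly it forgets. Each new observation takes weight away from the earlier ones, and we call the ratio of the largest to the smallest relative rate of loss the *spread*. Exponential smoothing has spread one, whereas a moving window has infinite spread.

Our main result is that, when the effective sample size grows faster than logarithmically, a spread of at most two forces the protection levels toward the fixed points. No monotonicity or contraction is needed. No larger constant has this property, even among demand models with a single fixed point. We also show that the restriction on the spread can be dropped for fading weights if the demand distributions satisfy Lipschitz and density bounds and are suitably ordered. Both positive results come with a finite-horizon inequality, which applies to forecasts whose memory stays bounded.

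The closest earlier work concerns equal weights. Lee, Homem-de-Mello, and Kleywegt (2012) give conditions for convergence of empirical-quantile decisions under decision-dependent demand. Alon et al. (2016) prove convergence of such a quantile in a model of group admissions, assuming density bounds and that the chance of falling below the current quantile increases strictly with that quantile. Feldheim and Feldheim (2018) treat a particular admission rule for arbitrary opinion distributions, and Kontalexi, Gelastopoulos, and Analytis (2026) treat the running median in a model of social influence. Alon et al. and Feldheim and Feldheim use the fact that, with equal weights, the drift of the quantile at a level is determined by the data generated at that level. That fact is our starting point, and we claim no novelty for equal weights. It fails under uneven forgetting, because discarding data can push the quantile against this drift. Our main task is to bound that push.

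Two other lines of work are related. Londen (1973, 1974) studied the approach to equilibrium of bounded solutions of scalar Volterra equations with nonincreasing kernels, and Karakostas (1981) studied an implicit Volterra equation. Our result for ordered demand is a stochastic counterpart in which a quantile replaces a weighted mean. The reduction of a random process to approximate deterministic paths follows the dynamical approach to stochastic approximation (Benaïm 1999), an approach that Esponda, Pouzo, and Yamamoto (2021) apply to misspecified Bayesian learning.

Section 2 sets out the model, and Section 3 defines forgetting rates. Section 4 states the convergence results, and Section 5 shows that the factor two is sharp. Section 6 concludes. The proofs are in the Appendix.

## 2. The Framework

### 2.1. Data, Forecasts, and Protection Levels

A flight has capacity $c$ and fares $f_1>f_2>0$. Put $\gamma:=1-f_2/f_1$ and $I:=[0,c]$. For a distribution function $H$, the Littlewood rule restricted to $I$ prescribes
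$$Q(H):=\min\{x\in I: H(x)\ge\gamma\},$$
with $Q(H):=c$ if the set is empty.

Let $G(\ell,\cdot)$ be the distribution function of the quantity recorded as high-fare demand under protection level $\ell\in I$. Starting from a constant $L^0\in I$, the observations, forecasts, and protection levels are adapted to a filtration $\{\mathcal F^k\}$ and satisfy
$$\mathbb P[X^{k+1}\le x\mid\mathcal F^k]=G(L^k,x),\tag{1}$$
$$\hat H^k(x):=\sum_{j=1}^k w_{k,j}\,\mathbb I_{\{X^j\le x\}},\qquad L^k:=Q(\hat H^k).\tag{2}$$
The weights are deterministic and nonnegative, with $\sum_j w_{k,j}=1$ and $w_{k,k}>0$.

### 2.2. Fixed Points

The following assumption is in force throughout.

**Assumption (A).** The restriction of $G$ to $I\times I$ is continuous, and it is strictly increasing in its second argument.

This allows an atom at zero and any behavior above $c$. It excludes integer-valued demand, which the conditional results of Cooper et al. do allow.

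Let $f(\ell):=Q(G(\ell,\cdot))$ and $\mathcal E:=\{\ell\in I:f(\ell)=\ell\}$. The map $f$ is continuous by Lemma 1 in the Appendix, so $\mathcal E$ is closed and nonempty. An interior point $\ell$ belongs to $\mathcal E$ exactly when $G(\ell,\ell)=\gamma$. The conditions for the endpoints are $G(0,0)\ge\gamma$ and $G(c,c)\le\gamma$. We write $d(\ell,\mathcal E)$ for the distance from $\ell$ to $\mathcal E$.

## 3. Forecasting Methods That Forget

Define
$$a_k:=w_{k,k},\qquad t_k:=a_1+\dots+a_k,\qquad n_k:=\Big(\sum_j w_{k,j}^2\Big)^{-1}.$$
The clock $t_k$ measures how much new weight has entered the forecast, and $n_k$ is the effective sample size. For $j<k$ with $w_{k-1,j}>0$, the *forgetting rate* $r_{k,j}$ is defined by
$$w_{k,j}=(1-a_kr_{k,j})\,w_{k-1,j}.$$
Since the weights sum to one,
$$\sum_{j<k}r_{k,j}w_{k-1,j}=1.\tag{3}$$

**Definition 1.** The weights are *fading* if all forgetting rates are nonnegative and there is a nonincreasing function $\omega$, with $\omega(T)\to0$ as $T\to\infty$, such that
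$$\sum_{j\le i}w_{k,j}\le\omega(t_k-t_i)\qquad\text{for all } i\le k.$$
They have *spread at most* $\Theta$ if there is $\rho>0$ such that all forgetting rates, at all times, lie in $[\rho,\Theta\rho]$.

In the latter case (3) gives $1/\Theta\le\rho\le1$, so the weights are fading with $\omega(T)=e^{-T/\Theta}$.

**Exponential Smoothing.** The recursion $\hat H^k=(1-a_k)\hat H^{k-1}+a_k\mathbb I_{\{X^k\le\cdot\}}$, with $a_1=1$, has all rates equal to one. The choice $a_k=1/k$ gives the empirical distribution. If $a_k=a$ for $k\ge2$, then $n_k\to(2-a)/a$.

**Combined Forecasts.** Take a fixed convex combination of such recursions, the $m$th having smoothing constants $\theta_mb_k$ for $k\ge2$, where $\theta_m\in[1,2]$ and $0<b_k\le1/2$. If $\bar\theta$ is the corresponding average of the $\theta_m$, then all rates lie in $[1/\bar\theta,2/\bar\theta]$. The spread is at most two.

**Moving Windows.** Give equal weight to the last $n_k$ observations, where $n_1=1$ and $n_k-n_{k-1}\in\{0,1\}$. At each step $k>i$, the total weight of the first $i$ observations is multiplied by at most $1-a_k$. These weights are therefore fading with $\omega(T)=e^{-T}$. The spread is infinite if a window of length at least two ever slides, since the retained observations then have rate zero.

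## 4. Convergence of the Protection Levels

Part of the result uses two further assumptions.

**Assumption (B1).** There are $\Lambda,\kappa>0$ such that, for all $\ell,\ell'\in I$ and $x\le x'$ in $I$,
$$|G(\ell,x)-G(\ell',x)|\le\Lambda|\ell-\ell'|,\qquad G(\ell,x')-G(\ell,x)\ge\kappa(x'-x).$$

**Assumption (B2).** At least one of the following holds.

- Demand is stochastically increasing: $G(\ell,x)$ is nonincreasing in $\ell$ for each $x\in I$.
- The set $\mathcal E$ is finite, and for all $\ell,\ell'\in I$ the difference $G(\ell,\cdot)-G(\ell',\cdot)$ does not change sign on $I$.

The ordering in the second alternative holds for any location family, whether or not the location is monotone in $\ell$.

**Proposition 1.** *Suppose that Assumption (A) holds, and that either*

*(a) the weights have spread at most two, or*

*(b) the weights are fading and Assumptions (B1) and (B2) hold.*

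*Then the following statements are true.*

*(i) For every $\varepsilon>0$ there is a constant $K$, depending only on $\varepsilon$, $\gamma$, $c$, $G$ and, in case (b), $\omega$, such that for all $1\le k_0\le k_1$,*
$$\sum_{k=k_0}^{k_1}a_k\,\mathbb P[d(L^k,\mathcal E)\ge\varepsilon]\ \le\ K\Big(1+\sum_{k=k_0}^{k_1}e^{-n_k/K}\Big).\tag{4}$$

*(ii) If $n_k/\log k\to\infty$, then w.p.1 the limit points of $\{L^k\}$ form a closed interval contained in $\mathcal E$. If in addition $\mathcal E$ has empty interior, then w.p.1 $L^k$ converges to some $L\in\mathcal E$, and $\hat H^k(x)\to G(L,x)$ for all $x\in I$.*

The source of the constant two can be outlined as follows. At the current protection level, some of the remembered data pull the quantile down and the rest pull it up, and the two pulls have a common size $M$. Let $S$ be the largest value of $|G(\ell,\ell)-\gamma|$ on the range of a supposed oscillation. New data increase $M$ at rate at most $S$, while forgetting reduces it at rate at least $\rho M$. Thus $M\le S/\rho$ in the long run. Forgetting one side faster than the other produces a push of at most $(\Theta-1)\rho M\le(\Theta-1)S$, whereas crossing the whole range in both directions requires a push of $S$. The proof shows that the bound on $M$ is strict, which covers $\Theta=2$.

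Dividing (4) by the length of the horizon gives a statement for bounded memory.

**Corollary 1.** *Under Assumption (A), exponential smoothing with constant $a\in(0,1)$ satisfies*
$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathbb P[d(L^k,\mathcal E)\ge\varepsilon]\le\frac Ka\,e^{-1/(Ka)},$$
*where $K$ does not depend on $a$. If Assumptions (B1) and (B2) also hold, then the same bound with $a=1/n$ holds for the moving window with $n_k=\min\{k,n\}$.*

Proposition 1 also gives a test for spiral down. Under the hypotheses of the first sentence of part (ii), if $G(\ell,\ell)>\gamma$ for all $\ell\in(\ell^*,c]$, then $\limsup_kL^k\le\ell^*$ w.p.1.

**Example 4.1.** Suppose that $Y$ customers arrive and each buys the cheapest available ticket. As in Section 5.2 of Cooper et al., the recorded high-fare demand is $[Y-(c-\ell)]^+$, so $G(\ell,x)=\mathbb P[Y\le x+c-\ell]$ on $I\times I$. If $Y$ has a density that is bounded above and away from zero on $[0,2c]$, then (A), (B1), and (B2) hold. Here $G(\ell,\ell)=\mathbb P[Y\le c]$. Hence, for all fading weights with $n_k/\log k\to\infty$, the protection levels converge w.p.1 to zero if $\mathbb P[Y\le c]>\gamma$, and to $c$ if $\mathbb P[Y\le c]<\gamma$.

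## 5. Persistent Oscillation

The next result shows that the constant in case (a) cannot be increased and that Assumption (B2) cannot be removed from case (b).

**Proposition 2.** *Consider weights of either of the following kinds.*

*(a) Fading weights with $n_k/\log k\to\infty$ and bounded forgetting rates, for which there are $r>2$ and $T_*>0$ such that $r_{k,j}\ge r$ whenever $t_{k-1}-t_j\ge T_*$.*

*(b) The moving window with $n_k=\lceil\sqrt k\,\rceil$.*

*For every $\gamma\in(0,1)$ there is a model $G$ satisfying (A) and (B1), with $G(\ell,\ell)$ strictly increasing and $\mathcal E=\{c/2\}$, such that for every $L^0\in I$,*
$$\mathbb P\Big[\liminf_kL^k=0\ \text{ and }\ \limsup_kL^k=c\Big]>0.$$
*Moreover, for every $\Theta>2$ there are weights of kind (a) with spread at most $\Theta$.*

In the same model, every forecast with spread at most two and $n_k/\log k\to\infty$ gives $L^k\to c/2$ w.p.1. The oscillation is therefore caused by the way data are discarded. It differs from Example 7.1 of Cooper et al., in which the forecasts converge to a distribution whose quantile is not unique. Assumption (A) excludes that mechanism.

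## 6. Conclusions

### 6.1. Choosing a Forecasting Method

Under Assumption (A), two is the largest spread that guarantees approach to the fixed points for all weights with $n_k/\log k\to\infty$. Exponential smoothing and moving windows, which are often treated as interchangeable, lie on opposite sides of this threshold. Settling does not mean that the decision is good, as Example 4.1 shows. The fixed points are determined by the modeling error and do not depend on the weights.

### 6.2. Future Directions

The threshold is sharp as a bound on the spread, but we do not classify individual forecasts whose spread exceeds two. The constant in (4) comes from a compactness argument and is not explicit. Integer-valued demand, data-dependent weights, and selection among several fixed points are not treated here.

## Appendix. Auxiliary Results and Proofs

All weights below are fading. For any sequence $\ell_0,\ell_1,\ldots$ in $I$, put
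$$G^k:=\sum_{j=1}^kw_{k,j}G(\ell_{j-1},\cdot),\qquad q_k:=Q(G^k).$$
Thus $q_k$ is the decision that would be made without sampling noise. With $u:=G-\gamma$, equation (3) gives
$$G^k-G^{k-1}=a_k\Big[u(\ell_{k-1},\cdot)-\sum_{j<k}r_{k,j}w_{k-1,j}\,u(\ell_{j-1},\cdot)\Big].\tag{5}$$
The bracket is a difference of two distribution functions, so $|G^k-G^{k-1}|\le a_k$.

For $h\in[0,c]$, let $\Delta(h)$ be the minimum of $G(\ell,x+h)-G(\ell,x)$ over $\ell,x,x+h\in I$. By (A), $\Delta$ is nondecreasing, and $\Delta(h)>0$ for $h>0$. Let $\psi(s):=\sup\{h:\Delta(h)\le s\}$. Then $\psi(s)\to0$ as $s\to0$, and $\psi(s)\le s/\kappa$ under (B1).

**Lemma 1.** *If $H,H'$ are finite mixtures of the distributions $G(\ell,\cdot)$ and $H'\le H+s$ on $I$ for some $s\ge0$, then $Q(H')\ge Q(H)-\psi(s)$. Consequently, for $i<k$,*
$$|q_k-q_i|\le\psi(t_k-t_i).\tag{6}$$
*If $\ell_i,\ldots,\ell_{k-1}$ lie in a closed interval $J\subset I$, then*
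$$\min_Jf-\psi(\omega(t_k-t_i))\le q_k\le\max_Jf+\psi(\omega(t_k-t_i)).\tag{7}$$

*Proof.* If $Q(H')<Q(H)$, then $H(Q(H'))\ge\gamma-s$ and $H(Q(H))\le\gamma$. Hence $\Delta(Q(H)-Q(H'))\le s$. This proves the first assertion, and (6) follows.

For (7), replace $\ell_0,\ldots,\ell_{i-1}$ by a point of $J$. This changes $G^k$ by at most $\omega(t_k-t_i)$. The value of $Q$ at a mixture lies between its smallest and largest values at the components. □

**Lemma 2.** *Take $\ell_j=L^j$. For every $\delta>0$ there is $K_\delta$, independent of the weights, such that*
$$\mathbb P[|L^k-q_k|>\delta]\le K_\delta e^{-n_k/K_\delta}.$$

*Proof.* We may assume $\delta<c$. Let $\Gamma\subset I$ be a finite set meeting every open subinterval of length $\delta/2$. If $L^k>q_k+\delta$, choose $z\in\Gamma\cap(q_k+\delta/2,q_k+\delta)$. Then $\hat H^k(z)<\gamma$ and $G^k(z)\ge\gamma+\Delta(\delta/2)$. If $L^k<q_k-\delta$, there is likewise $z\in\Gamma$ with $\hat H^k(z)\ge\gamma$ and $G^k(z)\le\gamma-\Delta(\delta/2)$.

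For fixed $k$ and $z$, (1) shows that $\hat H^k(z)-G^k(z)$ is a sum of martingale differences whose conditional ranges have lengths at most $w_{k,j}$. The Azuma–Hoeffding inequality (Hoeffding 1963, Azuma 1967) gives
$$\mathbb P[|\hat H^k(z)-G^k(z)|\ge s]\le2e^{-2s^2n_k}.\tag{8}$$
Sum over $z\in\Gamma$. □

For Lemmas 3–5, call weights *admissible* if they have spread at most two in case (a) of Proposition 1, or are fading with the given $\omega$ in case (b). In case (a) we take $\omega(T)=e^{-T/2}$.

A *$\delta$-path* consists of admissible weights, a sequence $\{\ell_j\}$ in $I$, and a finite range of consecutive indices $k$ on which
$$a_k\le\delta\qquad\text{and}\qquad|\ell_k-q_k|\le\delta.$$
Its *values* are the $\ell_k$ in that range. The *duration* of the segment from $i$ to $k$ is $t_k-t_i$.

An interval $[\alpha,\beta]\subset I$ with $\alpha<\beta$ is *recurrent* if, for every $\delta>0$, there is a $\delta$-path with values in $[\alpha-\delta,\beta+\delta]$ that, after an initial segment of duration at least $1/\delta$, comes within $\delta$ of $\beta$, then of $\alpha$, and then of $\beta$. We call these two passages the *descent* and the *ascent*. In Lemmas 3 and 4 we take one such path for each $\delta$, and $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in the indices concerned.

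**Lemma 3.** *In case (a), every recurrent interval is contained in $\mathcal E$.*

*Proof.* Let $[\alpha,\beta]$ be recurrent. Put $\phi(x):=u(x,x)$ and $S:=\max_{[\alpha,\beta]}|\phi|\le1$. It suffices to derive a contradiction from $S>0$. On each path the rates lie in $[\rho,2\rho]$ for some $\rho\in[1/2,1]$. Writing $u^\pm$ for the positive and negative parts of $u$, define
$$P_k(x):=\sum_jw_{k,j}u^+(\ell_{j-1},x),\qquad N_k(x):=\sum_jw_{k,j}u^-(\ell_{j-1},x),$$
$$M_k:=\max_{x\in I}\min\{P_k(x),N_k(x)\}.$$
Then $P_k$ is nondecreasing, $N_k$ is nonincreasing, and $P_k-N_k=G^k-\gamma$.

*Step 1: A recursion for $M_k$.* Let $k-1$ and $k$ belong to the path, and fix $x\in I$. If $P_{k-1}(x)\le N_{k-1}(x)$, then $x\le q_{k-1}$ and $P_{k-1}(x)\le M_{k-1}$. Hence
$$P_k(x)\le(1-\rho a_k)M_{k-1}+a_ku^+(\ell_{k-1},q_{k-1}).$$
Otherwise $x\ge q_{k-1}$ and $N_{k-1}(x)\le M_{k-1}$, and the same bound holds with $N_k$ and $u^-$. By uniform continuity of $u$,
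$$M_k\le(1-\rho a_k)M_{k-1}+a_k\big(|\phi(q_{k-1})|+o(1)\big).$$
Put $D_k:=S-\rho M_k$ and $\Pi_{j,k}:=\prod_{h=j+1}^k(1-\rho a_h)$. Along the path $|\phi(q_j)|\le S+o(1)$, and $\sum_j\rho a_j\Pi_{j,k}\le1$. Iteration therefore gives, for $i<k$ in the path,
$$D_k\ge\Pi_{i,k}D_i+\sum_{j=i+1}^k\rho a_j\Pi_{j,k}\big(S-|\phi(q_{j-1})|\big)^+-o(1).\tag{9}$$
For $\delta\le1/2$ we also have $e^{-2(t_k-t_j)}\le\Pi_{j,k}\le e^{-(t_k-t_j)/2}$.

*Step 2: There is $T_1$ such that, for small $\delta$, every segment of duration at least $T_1$ contains an index $i$ with $|\phi(q_i)|\le S/2$ or $M_i\le S/2$.*

Suppose that $|\phi(q_j)|>S/2$ throughout a segment. By (6), the sign is constant when $\delta$ is small. We treat the positive sign; the other case is its mirror image.

By uniform continuity and monotonicity, there is $h>0$, independent of $\delta$, such that for $\delta\le h$ and all $j$ in the segment,
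$$u(\ell_j,x)\ge S/4\qquad\text{whenever }x\in I,\ x\ge q_j-h.$$
Choose $T_2$ with $\omega(T_2)\le S/8$. Suppose that $q_j\le b$ for all $j\ge i$ in the segment, and put $x:=(b-h)^+$. For every $k$ in the segment with $t_k\ge t_i+T_2$,
$$N_k(x)\le S/8<\tfrac78\cdot\tfrac S4\le P_k(x),$$
so $q_k\le x$. Start with $b=c$ and repeat. After $\lceil c/h\rceil$ rounds we have $x=0$, and then $M_k\le N_k(0)\le S/8$. Thus $T_1:=\lceil c/h\rceil(T_2+1)$ suffices.

*Step 3: There is $\theta\in(0,S)$ such that, for small $\delta$, $D_k\ge\theta$ throughout the descent and ascent.*

Given such a $k$, Step 2 supplies an index $i$ with $1\le t_k-t_i\le T_1+2$. If $M_i\le S/2$, then $D_i\ge S/2$, and (9) gives
$$D_k\ge e^{-2(T_1+2)}S/2-o(1).$$
Otherwise $|\phi(q_i)|\le S/2$. By (6) there is $\tau\in(0,1)$, independent of $\delta$, such that $|\phi(q_j)|\le3S/4$ whenever $t_i\le t_j\le t_i+\tau$. Applying (9) from the beginning of the path, where $D\ge-1$, shows that $D_i\ge-o(1)$. Applying it again from $i$ gives
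$$D_k\ge e^{-2(T_1+2)}\tau S/8-o(1).$$

*Step 4: A level that cannot be crossed.* Choose $x\in(\alpha,\beta)$ with $|\phi(x)|>S-\theta/2$. Suppose first that $\phi(x)<0$. For small $\delta$, the descent contains a step with $q_{k-1}>x\ge q_k$, so $G^{k-1}(x)<\gamma\le G^k(x)$. It follows that
$$P_{k-1}(x)\le M_{k-1},\qquad N_{k-1}(x)\le P_{k-1}(x)+a_k.$$
Also $\ell_{k-1}=x+o(1)$ by (6). Equation (5) and Step 3 now yield
$$\begin{aligned}0<\frac{G^k(x)-G^{k-1}(x)}{a_k}&\le\phi(x)-\rho P_{k-1}(x)+2\rho N_{k-1}(x)+o(1)\\&\le\phi(x)+\rho M_{k-1}+o(1)\ \le\ -\theta/2+o(1),\end{aligned}$$
a contradiction.

If $\phi(x)>0$, take a step of the ascent with $q_{k-1}\le x<q_k$. The same quotient is then negative, but it is at least $\phi(x)-\rho M_{k-1}-o(1)\ge\theta/2-o(1)$. □

**Lemma 4.** *In case (b), every recurrent interval is contained in $\mathcal E$.*

*Proof.* Let $[\alpha,\beta]$ be recurrent. Under either alternative in (B2), the functions $G(\ell,\cdot)$ are pairwise comparable on $I$. Call $p\in[\alpha,\beta]$ a *top point* if $G(p,\cdot)\le G(\ell,\cdot)$ on $I$ for all $\ell\in[\alpha,\beta]$. Any minimizer of $\int_IG(\ell,x)\,dx$ over $[\alpha,\beta]$ is a top point. Fix a top point $p$. By (7), applied at a visit near $\beta$,
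$$f(p)=\max_{[\alpha,\beta]}f\ge\beta.\tag{10}$$

*Step 1: Downward motion is slow near $p$.* Let $i<k$ belong to the descent. Sum (5) over the steps from $i$ to $k$, subtracting $u(p,\cdot)$ from every occurrence of $u$, as (3) permits.

The term added at step $h$ is at most $\Lambda a_h|\ell_{h-1}-p|$. Weight removed from an observation generated during the path contributes at most $\Lambda\delta$ per unit, because $p$ is a top point. Observations generated before the path have total weight at most $\omega(1/\delta)$ at time $i$. With $\lambda:=\Lambda/\kappa$, Lemma 1 therefore gives, for each fixed $T$,
$$q_i-q_k\le\lambda\sum_{h=i+1}^ka_h|q_{h-1}-p|+o(1)\qquad\text{if }t_k-t_i\le T.\tag{11}$$

*Step 2: For all $\eta,T>0$ and all small $\delta$, the descent contains a segment of duration at least $T$ with values within $2\eta$ of $p$.*

Put $z_j:=|q_j-p|$. If $p>\alpha$, we may assume $\eta<p-\alpha$. Let $k$ be the first index of the descent with $q_k\le p-\eta$, and let $i$ be the last earlier index with $q_i\ge p-2\delta$. By (6), $z_i=o(1)$, and the values from $i$ to $k$ are within $2\eta$ of $p$. If $t_k-t_i\le T$, then (11) gives
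$$z_j\le o(1)+\lambda\sum_{h=i+1}^ja_hz_{h-1},\qquad i\le j\le k.$$
The discrete Gronwall inequality gives $z_k\le o(1)e^{\lambda T}$, contrary to $z_k\ge\eta$.

If $p=\alpha$, assume $\eta<\beta-\alpha$. Let $k$ be the first index of the descent with $q_k\le p+2\delta$, and let $i$ be the last earlier index with $q_i\ge p+\eta$. Now $z_k=o(1)$, and the values are again within $2\eta$ of $p$. If $t_k-t_i\le T$, then (11), together with $a_{j+1}z_j=o(1)$, gives
$$z_j\le o(1)+\lambda\sum_{h=j+1}^{k-1}a_{h+1}z_h,\qquad i\le j<k.$$
Gronwall's inequality in reverse time gives $z_i=o(1)$, contrary to $z_i\ge\eta$.

*Step 3: The endpoints.* Step 2 and (7) imply $f(p)=p$, so $p=\beta$ by (10). Thus $\beta$ is the only top point, it is a fixed point, and the descent stays near $\beta$ for arbitrarily long durations as $\delta\to0$. By the mirror argument, the ascent does the same near $\alpha$. We claim that
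$$\min_{[x,\beta]}f\le x\le\max_{[\alpha,x]}f\qquad\text{for all }x\in(\alpha,\beta).\tag{12}$$
Suppose that $\mu:=\min_{[x,\beta]}f-x>0$. Choose $T$ with $\psi(\omega(T))<\mu/2$. For small $\delta$, the descent contains a segment of duration at least $T$ with values in $[x,\beta+\delta]$. By (7) and induction, every later value is at least $x+\mu/2-o(1)>x$. The descent then cannot reach $\alpha$. The other inequality follows in the same way from the ascent.

*Step 4: Conclusion.* If demand is stochastically increasing, then $f$ is nondecreasing, and (12) says that $f(x)=x$ on $(\alpha,\beta)$.

Suppose instead that $\mathcal E$ is finite. Choose $x_0\in(\alpha,\beta)$ so that $[x_0,\beta)$ contains no fixed point. If $f(x)>x$ on this interval, the first inequality in (12) fails at $x_0$. Hence $f(x)<x$ on $[x_0,\beta)$. The second inequality, with $x\uparrow\beta$, then gives $p'\in[\alpha,x_0]$ with $f(p')\ge\beta$. For $x\in[x_0,\beta)$ we have $f(p')>f(x)$, so comparability forces $G(p',\cdot)\le G(x,\cdot)$ on $I$. Letting $x\uparrow\beta$ shows that $p'$ is a top point, contrary to Step 3. In this case there is no recurrent interval. □

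**Lemma 5.** *In either case, for every $\varepsilon>0$ there are $\delta,T>0$ such that every $\delta$-path satisfies*
$$\sum_ka_k\,\mathbb I_{\{d(\ell_k,\mathcal E)\ge\varepsilon\}}\le T.$$

*Proof.* Call this sum the *excess*. Call a possibly degenerate interval $[\alpha,\beta]\subset I$ *bad* if, for every $\delta>0$, the $\delta$-paths with values in $[\alpha-\delta,\beta+\delta]$ have unbounded excess. A bad interval cannot be contained in $\mathcal E$. Limits of bad intervals are bad. If the lemma fails, then $I$ is bad, so there is a bad interval $[\alpha,\beta]$ of minimal length.

If $\alpha=\beta$, then (7) gives $f(\alpha)=\alpha$, a contradiction. Otherwise fix $\eta\in(0,\beta-\alpha)$. Neither $[\alpha+\eta,\beta]$ nor $[\alpha,\beta-\eta]$ is bad. Hence there are $\delta\le\eta$ and $T'$ such that every $\delta$-path with values in $[\alpha-\delta,\beta+\delta]$ and excess above $T'$ comes within $\eta$ of both endpoints.

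Since $[\alpha,\beta]$ is bad, some such path can be cut into four consecutive pieces, each with excess above $\max\{T',1+1/\eta\}$. The first piece has duration at least $1/\eta$, and the others supply visits near $\beta$, $\alpha$, and $\beta$. As $\eta$ was arbitrary, $[\alpha,\beta]$ is recurrent. Lemma 3 or Lemma 4 places it in $\mathcal E$, a contradiction. □

*Proof of Proposition 1.* (i) Take $\delta$ and $T$ from Lemma 5. Call $k$ *exceptional* if $a_k>\delta$ or $|L^k-q_k|>\delta$. Since $a_k>\delta$ implies $n_k<\delta^{-2}$, Lemma 2 shows that $k$ is exceptional with probability at most $K'e^{-n_k/K'}$, for a suitable $K'$. If $[k_0,k_1]$ contains $E$ exceptional indices, then the other indices form at most $E+1$ $\delta$-paths. Therefore
$$\sum_{k=k_0}^{k_1}a_k\,\mathbb I_{\{d(L^k,\mathcal E)\ge\varepsilon\}}\le E+(E+1)T.$$
Taking expectations proves (4).

(ii) We have $a_k\le n_k^{-1/2}\to0$. Also $t_k\to\infty$. Otherwise $\sum_{j>i}a_j<1/2$ for some $i$, so the first $i$ observations would keep weight at least $1/2$, forcing $n_k\le4i$.

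Lemma 2 and the Borel–Cantelli lemma give $L^k-q_k\to0$ w.p.1. By (6), $L^k-L^{k-1}\to0$, so the limit points form an interval $[\alpha,\beta]$. If $\alpha=\beta$, it is a fixed point by (7). If $\alpha<\beta$, late segments of the sequence show that the interval is recurrent, so it lies in $\mathcal E$.

If $\mathcal E$ has empty interior, then $L^k\to L\in\mathcal E$. Since the weights are fading, $G^k\to G(L,\cdot)$ on $I$. By (8), w.p.1 $\hat H^k-G^k\to0$ on a countable dense subset of $I$ containing $0$ and $c$. Monotonicity of $\hat H^k$ and continuity of $G(L,\cdot)$ extend the convergence to all of $I$. □

*Proof of Proposition 2.* After an affine change of scale, take $I=[-2,2]$.

*Step 1: The model.* Let $g,\chi,\sigma$ be continuous functions, linear on the following intervals and constant on either side:

- $g$ rises from $-1$ to $1$ on $[-1/4,1/4]$;
- $\chi$ rises from $0$ to $1$ on $[1,3/2]$;
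- $\sigma$ rises from $0$ to $1$ on $[-2/3,-1/3]$.

For constants $Z,\nu>0$ to be chosen, define on $I\times I$
$$G(\ell,x):=\gamma+\eta\big[g(\ell)+Z\chi(-\ell)\sigma(x)-Z\chi(\ell)\sigma(-x)+\nu x/2\big],$$
where $\eta>0$ is small enough that $0<G<1$. Place the mass $G(\ell,-2)$ at $-2$ and the mass $1-G(\ell,2)$ at $3$. Assumptions (A) and (B1) hold, and the distributions $G(\ell,\cdot)$ are mutually absolutely continuous. Moreover $G(\ell,\ell)=\gamma+\eta[g(\ell)+\nu\ell/2]$ is strictly increasing, and $\mathcal E=\{0\}$.

Put
$$A_k:=\sum_jw_{k,j}g(\ell_{j-1}),\quad B_k:=Z\sum_jw_{k,j}\chi(-\ell_{j-1}),\quad C_k:=Z\sum_jw_{k,j}\chi(\ell_{j-1}).$$
Then
$$(G^k(x)-\gamma)/\eta=A_k+B_k\sigma(x)-C_k\sigma(-x)+\nu x/2.$$
In Steps 2 and 3 we assume that $|\ell_k-q_k|\le1/12$ for all $k\ge k_0$, where $k_0$ is large. Evaluation at $x=-2/3,\ 2,\ 1/3,\ 2/3$, respectively, gives
$$A_k\le0\ \Longrightarrow\ \chi(-\ell_k)=0,\tag{13}$$
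$$A_k+B_k<-\nu\ \Longrightarrow\ q_k=2,\quad\chi(\ell_k)=g(\ell_k)=1,\tag{14}$$
$$C_k>A_k+B_k+\nu\ \Longrightarrow\ g(\ell_k)=1,\quad\chi(-\ell_k)=0,\tag{15}$$
$$A_k\ge0\ \Longrightarrow\ \chi(\ell_k)=0.\tag{16}$$

Reflection of the sequence $\{\ell_j\}$ replaces $(A_k,B_k,C_k,q_k)$ by $(-A_k,C_k,B_k,-q_k)$. For each kind of weights we define a *low* index, and call an index *high* if it is low for the reflected sequence. We show that every low index $i\ge k_0$ is followed by an index with $q_k=2$ and then by a high index. By symmetry, one low index then forces $q_k$ to equal each of $2$ and $-2$ infinitely often.

*Step 2: Weights of kind (a).* Let $R$ bound the rates. Because $r>2$, there are $\tau,\varepsilon\in(0,1/8)$ such that
$$-1+2s+e^{-rs}\le-3\varepsilon\qquad\text{for }\tau\le s\le2\tau.\tag{17}$$
Put $\nu:=\varepsilon/2$. Choose successively $T_3$, $T$, and $Z$ so that
$$2\omega(T_3)\le\varepsilon,\qquad T\ge T_3+T_*+1,\qquad 2e^{-rT}\le\varepsilon/2,\qquad (Z\tau/2)e^{-2RT}>3.$$
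Take $k_0$ so large that $a_k\le\min\{\tau/2,1/(2R)\}$ for $k\ge k_0$.

Call $i$ low if $A_i\le-1+\varepsilon$, $B_i\le1+\varepsilon$, and every observation $j$ contributing to $B_i$ satisfies $t_i-t_j\ge T_*$. Let $i$ be low and write $s_k:=t_k-t_i$. As long as no new observation contributes to $B$,
$$B_k\le(1+\varepsilon)e^{-rs_k}.\tag{18}$$
For $0\le s_k\le2\tau$ we have $A_k\le-1+\varepsilon+2s_k<0$, so (13) keeps (18) in force. By (17), $A_k+B_k\le-\varepsilon$ when $\tau\le s_k\le2\tau$. At these indices (14) gives $q_k=2$ and $\chi(\ell_k)=1$.

Let $i_1$ be the first index with $s_{i_1}>2\tau$. The observations generated at the indices just found enter with total weight at least $\tau/2$. Hence
$$C_k\ge(Z\tau/2)e^{-2Rs_k}>3\qquad\text{for }k\ge i_1,\ s_k\le T.$$
Let $i'\le\infty$ be the first index $k\ge i_1$ with $C_k\le1+\varepsilon$. By induction, (18) and the hypothesis of (15) hold for $i_1\le k<i'$. Indeed, if $s_k\le T$, then $A_k+B_k+\nu<3<C_k$. If $s_k>T$, then (18) gives $A_k+B_k+\nu\le1+\varepsilon<C_k$.

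Thus $g(\ell_k)=1$ on this range, and $A_k\ge1-2\omega(t_k-t_{i_1})$ up to and including $i'$. Once $t_k\ge t_{i_1}+T_3$, we have $A_k\ge1-\varepsilon$, and (16) stops all contributions to $C$. Since the weights are fading, $i'$ is finite. Every observation $j$ contributing to $C_{i'}$ has $t_j\le t_i+T_3+1$, whereas $t_{i'}>t_i+T$. Hence $i'$ is high.

*Step 3: The moving window.* Take $\nu:=0.01$ and $Z:=100$. Call $i$ low if every observation $j$ in its window has $g(\ell_{j-1})=-1$, and those contributing to $B_i$ lie in the oldest tenth of the window.

Let $i$ be low and put $s:=(k-i)/n_i$. For $s\le2$ the window length changes by at most two, and in this step $o(1)$ denotes an error of order $1/n_i$.

For $s\le1/4$ we have $A_k\le-1+2s+o(1)$. By (13) nothing is added to $B$, so $B_k=0$ for $1/8\le s\le1/4$. On that range (14) applies, and $q_k=2$. The resulting observations keep $C_k\ge100/8-o(1)$ for $1/4\le s\le1$. By induction using (15), $g(\ell_k)=1$ and $B_k=0$ there as well.

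For $s\le1$ the departing observations have $g=-1$. Consequently, for some $s^*\in[1/2,5/8]$,
$$A_k=2(s-s^*)+o(1),\qquad 1/8\le s\le1.$$
By (14), $\chi(\ell_k)=1$ for $1/8\le s\le s^*-0.01$. By (16), $\chi(\ell_k)=0$ for $s^*+0.01\le s\le1$.

For $1\le s\le s^*+0.95$, observations with $\chi=1$ still fill a fraction at least $0.04-o(1)$ of the window, so $C_k\ge4-o(1)$. Thus (15) continues to apply. On this range $A_k\ge3/4-o(1)$, so $\chi(\ell_k)=0$. At the last index with $s\le s^*+0.95$, every observation in the window has $g=1$, and those contributing to $C_k$ lie in the oldest fraction $0.06+o(1)$. This index is high when $k_0$ is large.

*Step 4: Positive probability.* Consider an auxiliary process with $L^0=\dots=L^{k_0-1}=-1/2$ that follows (2) from time $k_0$ on. For either kind of weights, $k_0$ is low. The proof of Lemma 2 applies at every $k\ge k_0$. Hence, for large $k_0$, with probability at least $1/2$ we have $|L^k-q_k|\le1/12$ for all $k\ge k_0$ and $L^k-q_k\to0$. By Steps 1–3, the event
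$$\Big\{\liminf_kQ(\hat H^k)=-2,\ \limsup_kQ(\hat H^k)=2\Big\}$$
has probability at least $1/2$ for the auxiliary process.

This event depends only on the observations. The laws of $(X^1,\ldots,X^{k_0})$ in the auxiliary and original processes are mutually absolutely continuous, and the conditional laws of the later observations coincide. The event therefore has positive probability in the original process, for every $L^0$.

*Step 5: Weights with spread close to two.* Given $\Theta>2$, choose $r\in(2,\Theta)$ and then $T_*$ with
$$re^{-T_*/2}\le\min\{1/2,\ 1-r/\Theta\}.$$
Let $a_1:=1$ and $a_k:=1/(rk)$ for $k\ge2$. At step $k$, let $O_k$ be the total current weight of the observations with $t_{k-1}-t_j\ge T_*$. Give these observations the rate $r$, and give the others the rate $(1-rO_k)/(1-O_k)$, so that (3) holds.

If all earlier rates are at least $1/2$, then $O_k\le e^{-T_*/2}$, and the second rate lies between $\max\{1/2,r/\Theta\}$ and $1$. By induction all rates are at least $1/2$ and lie in $[r/\Theta,r]$, so the spread is at most $\Theta$. Finally,
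$$w_{k,j}\le a_je^{-(t_k-t_j)/2}\le\frac2{j+1}\Big(\frac{j+1}{k+1}\Big)^{1/(2r)}\le2k^{-1/(2r)}.$$
Since $n_k\ge1/\max_jw_{k,j}$, we have $n_k/\log k\to\infty$, and the weights are of kind (a). □
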